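# Learning Thresholds and Monotone Functions from One Trajectory of a Monotone Markov Chain Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholds and monotone functions are easy to learn from independent data, but not from arbitrary adaptively generated data. Existing guarantees for a single trajectory therefore assume mixing, recurrence or bounded conditional densities. We show that none of these is needed when the covariate is a time-homogeneous, stochastically monotone Markov chain on the real line. Our main structural result is that the first $T$ states of any such chain can be given labels of $O(\log T)$ bits, online, that preserve their order with high probability. It follows that isotonic least squares has in-sample squared error $O((\log T/T)^{2/3})$ for a bounded regression function, even when the regression noise drives the chain. This covers every autoregression with a bounded nondecreasing mean function and i.i.d. sub-Gaussian noise. We also give polynomial-time online algorithms that do not know the transition kernel. They make $O(\log^5T)$ mistakes on every threshold and have regret $\tilde O(T^{1/3})$ against bounded monotone functions for arbitrary responses. These bounds match the independent case up to logarithmic factors, and no constant depends on the chain.

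## 1 Introduction

In many dynamical systems, a higher state today makes a higher state tomorrow more likely. Examples include queues, branching processes and models of economic growth (Daley, 1968; Hopenhayn and Prescott, 1992). The simplest statistical version is the autoregression
$$X_{t+1}=f(X_t)+\varepsilon_t, \tag{1}$$
where $f$ is an unknown nondecreasing function and the noise is i.i.d. The natural estimator of $f$ is isotonic least squares, which has no tuning parameter.

For linear systems, least squares is known to work from one trajectory without mixing (Simchowitz et al., 2018). To our knowledge, it has been open whether the same holds in (1), even for consistency. The difficulty is that isotonic regression averages the noise over intervals chosen after seeing the data. Each noise variable influences all later states, and hence the choice of interval, so these sums are not martingales. A process that performs a binary search on its own noise can make them as large as possible (Proposition 5).

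The usual ways of excluding this behaviour do not cover (1). Even $X_{t+1}=X_t/2\pm1$ is not strongly mixing (Andrews, 1984) and has no transition density. Other choices of $f$ give transient, reducible or metastable chains.

We show that monotonicity and time-homogeneity already rule out a long binary search. This yields guarantees for both estimation and online prediction.

### 1.1 Related works

Uniform martingale laws hold for all adapted processes exactly when the sequential complexity of the class is finite (Rakhlin et al., 2015). Thresholds fail this condition, since their dimension in the sense of Littlestone (1988) is infinite. The single-trajectory bounds of Ziemann et al. (2022) and Ziemann and Tu (2022) use sup-norm entropy, which is infinite for monotone functions.

Positive results for these classes restrict the process. Adams and Nobel (2010) prove uniform convergence, without a rate, under stationary ergodic sampling. Anevski and Hössjer (2006) and Fokianos et al. (2020) study isotonic estimators under stationarity or mixing conditions. Bertail et al. (2024) obtain asymptotic rates for Harris recurrent covariates. Smoothed online learning assumes conditional densities that are bounded relative to a fixed measure (Haghtalab et al., 2021; Block et al., 2024; Blanchard, 2025). Online isotonic regression has regret $\tilde O(T^{1/3})$ when the set of covariates is known in advance, and linear regret for unrestricted covariates (Kotłowski et al., 2016).

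We use several existing ideas. Our labels give a stochastic sequential cover in the sense of Wu et al. (2023). Controlling isotonic regression through noise sums over intervals follows Yang and Barber (2019). Gao and Raskutti (2021) apply a martingale tail bound and a union bound to such sums in an autoregression. That step needs interval membership to be known before the noise is drawn, which our labels ensure. The conversion of a mistake bound into experts is due to Ben-David et al. (2009), and the decomposition of a loss into threshold losses goes back to Schervish (1989). The alternations that we count resemble those of Wilber (1989) for binary search trees.

### 1.2 Contributions

For every time-homogeneous, stochastically monotone chain on $\mathbb R$ and every initial law, we prove the following.

- The trajectory admits online order-preserving labels of $O(\log T)$ bits (Theorem 1).
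- Martingale noise concentrates uniformly over all intervals at the same rate as for independent data. This gives finite-sample pointwise and mean squared error bounds for isotonic least squares (Theorem 2).
- A simple rule learns every threshold with $O(\log^5T)$ mistakes, even if the threshold is chosen after seeing the whole trajectory (Theorem 3).
- A polynomial-time forecaster has regret $\tilde O(T^{1/3})$ against all monotone functions with values in $[0,1]$ (Theorem 4).

## 2 Preliminaries

### 2.1 Notations

Throughout, $T\ge2$ and $0<\delta<1/2$, and $C$ denotes an absolute constant. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. For an interval $I$, let $n(I)=\#\{t<T:X_t\in I\}$. A *threshold* is a nondecreasing map $h:\mathbb R\to\{0,1\}$.

We write $\mathbb P_x,\mathbb E_x$ for the chain started at $x$, and $\tau_J=\inf\{t\ge0:X_t\in J\}$. For $0<\lambda<1$ we set $\lambda^\infty=0$.

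### 2.2 Monotone kernels and random maps

A Markov kernel $P$ on $\mathbb R$ is *stochastically monotone* if $P(x,(y,\infty))$ is nondecreasing in $x$ for every $y$. Chains on closed subsets of $\mathbb R$ are included, by first sending $x$ to a nearest state.

On an auxiliary probability space, take i.i.d. uniform variables $U_1,U_2,\dots$ on $(0,1)$, and define
$$g_t(x)=\inf\{y:P(x,(-\infty,y])\ge U_t\},\qquad \Phi_{s,t}=g_t\circ\cdots\circ g_{s+1},$$
with $\Phi_{s,s}$ the identity. These maps are nondecreasing, and $(\Phi_{0,t}(x))_{t\ge0}$ has law $\mathbb P_x$.

For an open interval $J=(a,b)$, possibly unbounded, let $\mathcal A_J$ be the set of nondecreasing $\phi:\mathbb R\to\mathbb R$ such that
$$\phi(x)>a\ \text{ for some }x\in J\qquad\text{and}\qquad\phi(x')<b\ \text{ for some }x'\in J.$$
Thus $\phi$ does not move $J$ entirely to one side of itself. By monotonicity, $x$ and $x'$ can be taken rational, so $\{\Phi_{s,t}\in\mathcal A_J\}$ is an event. The definition gives three properties.

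- **(P1)** If $J\subseteq I$, then $\mathcal A_J\subseteq\mathcal A_I$. If $J_k\uparrow J$, then $\mathcal A_{J_k}\uparrow\mathcal A_J$.
- **(P2)** If $x\in J$ and $\phi(x)\in J$, then $\phi\in\mathcal A_J$.
- **(P3)** If $\phi\in\mathcal A_J$, then $\phi(z)<b$ for all $z\le a$, and $\phi(z)>a$ for all $z\ge b$.

## 3 Model and Algorithms

### 3.1 Regression along a trajectory

We observe $(X_t,Y_t)_{t<T}$, where $Y_t=f(X_t)+\varepsilon_t$ and $f$ is nondecreasing. The noise $\varepsilon_t$ may influence $X_{t+1}$. Model (1) is the case $Y_t=X_{t+1}$.

The isotonic least squares estimator $\hat f$ minimizes $\sum_t(Y_t-g(X_t))^2$ over nondecreasing $g$. Let $\bar Y[a,b]$ be the mean of the responses with $X_t\in[a,b]$. At every observed state $x$,
$$\hat f(x)=\max_{a\le x}\min_{b\ge x}\bar Y[a,b] \tag{2}$$
(Robertson et al., 1988).

### 3.2 Online classification

In round $t$, the learner sees $X_t$, predicts $h(X_t)$ for an unknown threshold $h$, and then sees the label.

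> **Algorithm 1.** Start with $(a,b,s)=(-\infty,\infty,1)$. In round $t$:
>
> 1. If $X_t\le a$, predict $0$. If $X_t\ge b$, predict $1$.
> 2. Otherwise predict $s$, and then set $s=h(X_t)$. Set $a=X_t$ if $s=0$, and $b=X_t$ if $s=1$.

We call $(a,b)$ the *gap*. The gaps are nonempty and nested, and the current gap contains no previously observed state. Mistakes occur only in the gap, and their true labels are $0,1,0,1,\dots$ in order.

### 3.3 Online regression

Now the learner sees $X_t$, predicts $\hat Y_t$, and then sees an arbitrary $Y_t\in[0,1]$.

Each $\xi\in\{0,1\}^T$ defines an expert with outputs $e_t^\xi\in\{0,1\}$. The expert keeps a state $(a,b,s)$, initially $(-\infty,\infty,1)$. Outside its gap it follows Step 1 of Algorithm 1. Inside its gap it flips $s$ if $\xi_t=1$, outputs $s$, and updates $a$ or $b$ as in Step 2. Let $\pi$ be the prior under which the $\xi_t$ are i.i.d. Bernoulli$(1/T)$.

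> **Algorithm 2.** Let $\eta=T^{-1/3}$ and $v_j=(j-\frac12)/T$ for $j=1,\dots,T$. In round $t$:
>
> 1. For each $j$, let $p_{t,j}$ be the mean of $e_t^\xi$ under weights proportional to $\pi(\xi)\exp\{-\eta\sum_{u<t}(v_j-Y_u)e_u^\xi\}$.
> 2. Predict $\hat Y_t=T^{-1}\sum_jp_{t,j}$.

For each $j$, it suffices to store the total weight on each of the $O(T^2)$ states $(a,b,s)$. Each state has at most two successors, so a round takes $O(T^3)$ arithmetic operations.

## 4 Main results

### 4.1 Assumptions

**Assumption 1 (chain).** The process $(X_t)_{t\ge0}$ is adapted to a filtration $(\mathcal F_t)$, and $\mathbb P(X_{t+1}\in\cdot\mid\mathcal F_t)=P(X_t,\cdot)$ for a fixed stochastically monotone kernel $P$. The law of $X_0$ is arbitrary.

**Assumption 2 (noise).** Each $\varepsilon_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[e^{\gamma\varepsilon_t}\mid\mathcal F_t]\le e^{\gamma^2\sigma^2/2}$ for some $\sigma>0$ and all $\gamma\in\mathbb R$.

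**Remark.** Model (1) satisfies both assumptions for every nondecreasing $f$ and every centered sub-Gaussian noise law. The function may be discontinuous or unbounded, and the noise may be discrete.

### 4.2 Estimation guarantee

Set
$$D=\lceil\log_2(3T^{31}/\delta)\rceil,\qquad L=\log(2T\,16^{2D}/\delta).$$
Both are at most $C\log(T/\delta)$. We have not optimized the constants.

**Theorem 1 (Online labels).** *Under Assumption 1, there are $\mathcal F_t$-measurable variables $Z_t\in\{0,\dots,16^D-1\}$ such that, with probability at least $1-\delta$,*
$$X_s\le X_t\iff Z_s\le Z_t\qquad\text{for all }s,t<T.$$

The labels depend on $P$, but they are used only in the analysis.

**Theorem 2 (Isotonic least squares).** *Under Assumptions 1 and 2, the following hold together with probability at least $1-2\delta$.*

*(a) For every interval $I$,*
$$\Big|\sum_t\varepsilon_t\mathbf 1\{X_t\in I\}\Big|\le\sigma\sqrt{2L\,n(I)}.$$

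*(b) For every observed state $x$ and all $a\le x\le b$,*
$$f(a)-\sigma\sqrt{\frac{2L}{n([a,x])}}\le\hat f(x)\le f(b)+\sigma\sqrt{\frac{2L}{n([x,b])}}.$$

*(c) With $\Delta=\max_{t<T}f(X_t)-\min_{t<T}f(X_t)$,*
$$\frac1T\sum_t\big(\hat f(X_t)-f(X_t)\big)^2\le4\Big(\frac{\sigma^2\Delta L}{T}\Big)^{2/3}+\frac{8\sigma^2L\,(2+\sqrt{\log T})^2}{T}.$$

**Remark.** An i.i.d. sequence is a monotone chain. For bounded $f$, part (c) therefore matches the classical optimal rate $T^{-2/3}$ (see Zhang, 2002) up to a factor $\log^{2/3}T$. Since $\Delta$ is the realized range, the bound also applies to unbounded $f$. For a centered random walk, $\Delta=O_p(\sigma\sqrt T)$ and the error is $\tilde O_p(\sigma^2T^{-1/3})$.

### 4.3 Prediction guarantee

**Theorem 3 (Mistake bound).** *Under Assumption 1, with probability at least $1-2\delta$, Algorithm 1 makes at most*
$$M=C\log^3T\,\log^2(T/\delta)$$
*mistakes in $T$ rounds, simultaneously for all thresholds $h$.*

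**Theorem 4 (Regret).** *On the event of Theorem 3, for all $Y_0,\dots,Y_{T-1}\in[0,1]$ and all nondecreasing $g:\mathbb R\to[0,1]$, Algorithm 2 satisfies*
$$\sum_t(\hat Y_t-Y_t)^2-\sum_t(g(X_t)-Y_t)^2\le C\,T^{1/3}\log^6(T/\delta).$$

For example, suppose that the chain lives in $[0,1]$, and take $Y_t=X_{t+1}$. The function $f(x)=\mathbb E_xX_1$ is nondecreasing. Choosing $g=f$ and $\delta=1/(4T)$ gives the one-step forecasting bound
$$\mathbb E\,\frac1T\sum_t(\hat Y_t-f(X_t))^2\le C\,T^{-2/3}\log^6T.$$

### 4.4 Role of the assumptions

The standard binary search example shows that the hypotheses on the chain cannot simply be dropped.

**Proposition 5.** *Let $Y_t$ be i.i.d. uniform signs, $X_0=0$ and $X_{t+1}=X_t-2^{-t}Y_t$. Then Assumption 2 holds with $f=0$, but $\hat f$ has in-sample squared error $1$. The labels $\mathbf 1\{Y_t=1\}$, $t<T$, agree with a threshold, but every learner makes $T/2$ mistakes in expectation. Moreover, $(X_t)$ is each of the following:*

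1. *a time-inhomogeneous chain with monotone kernels;*
2. *a time-homogeneous chain;*
3. *a linear projection of a time-homogeneous, coordinatewise monotone chain in $\mathbb R^2$.*

## 5 Proof Overview

We attach potentials to each interval that measure how often the random maps bring it back to itself. These potentials are at least $1$ and at most of order $T$, so they can drop by a constant factor only $O(\log T)$ times along nested intervals. Monotonicity restricts how the chain can move when they do not drop.

This section proves Theorems 1 and 3 from three lemmas. All remaining proofs are in the Appendix.

### 5.1 Splitting an interval

Let $\lambda=1-1/T$, and for an open interval $J$ define
$$W(J)=\sum_{t=0}^\infty\lambda^t\,\mathbb P(\Phi_{0,t}\in\mathcal A_J).$$
Then $W(\emptyset)=0$, and $1\le W(J)\le T$ for nonempty $J$. By (P1), $W$ is monotone under inclusion and continuous along increasing unions.

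**Lemma 6.** *Let $I$ be an open interval and $x\in I$. There are seven cut points, one of which is $x$, that divide $I$ into eight open intervals, possibly empty, such that:*

- *six of the intervals $J$ satisfy $W(J)\le0.9\,W(I)$;*
- *the other two satisfy $\mathbb E_x\lambda^{\tau_J}\le1/8$.*

*The cut points are measurable functions of $x$ and the endpoints of $I$. They may coincide with each other or with those endpoints.*

### 5.2 Proof of Theorem 1

We grow a tree of open intervals, called *cells*. The root is $\mathbb R$ and has depth $0$. When a cell $I$ is first visited, at the stopping time $\tau_I$, apply Lemma 6 with $x=X_{\tau_I}$ to create its eight children. The children can be visited only after $\tau_I$.

By the strong Markov property, on $\{\tau_I<\infty\}$,
$$\mathbb E\Big[\sum_{J\text{ child of }I}\lambda^{\tau_J}W(J)^{31}\,\Big|\,\mathcal F_{\tau_I}\Big]\le\Big(6\cdot0.9^{31}+\frac28\Big)\lambda^{\tau_I}W(I)^{31}\le\frac12\lambda^{\tau_I}W(I)^{31}.$$
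Induction on the depth gives
$$\mathbb E\sum_{I\text{ of depth }D}\lambda^{\tau_I}W(I)^{31}\le2^{-D}T^{31}.$$
A cell visited before time $T$ contributes at least $\lambda^{T-1}\ge1/3$ to this sum. By Markov's inequality, the event
$$\mathcal E_1=\{\text{every cell visited before time }T\text{ has depth less than }D\}$$
has probability at least $1-\delta$.

In each visited cell, number the children $1,3,\dots,15$ and the cut points $2,4,\dots,14$ from left to right. To encode $X_t$, start at the root and record the number of the piece containing $X_t$. If that piece is a child, descend into it and repeat. If it is a cut point, stop, using the smallest number when cut points coincide.

Every cell in this descent has been visited by time $t$, so the code is finite and $\mathcal F_t$-measurable. Equal states have equal codes, and distinct states are ordered as their codes are lexicographically. Pad the code with zeros, or truncate it, to length $D$, and read it as a base-16 integer $Z_t$. On $\mathcal E_1$ no code with $t<T$ is truncated, which proves the theorem. ∎

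For later use, let $S_t$ be the set of finite cut points created up to and including time $t$. It contains $X_0,\dots,X_t$. At most one new cell is visited in each step, so $|S_t|\le7(t+1)$. The components of $\mathbb R\setminus S_t$ are cells that have not yet been visited.

### 5.3 Bounding the number of crossings

Algorithm 1 does not know the tree, so we also need to bound how often the chain jumps back and forth over an interval without entering it.

Fix a nonempty open interval $J$. Call times $s<t$ *linked* if $\Phi_{s,t}\in\mathcal A_J$. Let $\mathcal C_s(J)$ consist of $s$ and all times reachable from $s$ by an increasing sequence of links. For $0<\mu<1$, define
$$V_\mu(J)=\mathbb E\sum_{t\in\mathcal C_0(J)}\mu^t\ \in\ \Big[1,\frac1{1-\mu}\Big].$$
Like $W$, this is monotone under inclusion and continuous along increasing unions. In particular, it is measurable in the endpoints of $J$.

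Let $J\subseteq I$ be nonempty open intervals, and start the chain at $z\in I\setminus J$. Set $\rho_0=0$. Let $\rho_{i+1}$ be the first time after $\rho_i$ at which the chain is in $I\setminus J$ on the opposite side of $J$ from $X_{\rho_i}$.

**Lemma 7.** *For every $0<\mu<1$,*
$$V_\mu(I)\ge V_\mu(J)\Big(1+\mathbb E_z\big[(\mu^{\rho_1}-\mu^{\tau_J})\mathbf 1\{\rho_1<\tau_J\}\big]\Big).$$

To cover all time scales, put $\mu_j=\exp(-2^{-j})$ and
$$\Psi(J)=\sum_{j=0}^{\lceil\log_2T\rceil}\log V_{\mu_j}(J).$$
Since $(1-\mu_j)^{-1}\le1+2^j$, we have $0\le\Psi(J)\le\Psi(\mathbb R)\le C\log^2T$. Let
$$\nu=\#\{i\ge1:\rho_i<\min(\tau_J,T)\}$$
be the number of *crossings* of $J$ within $I$ before $J$ is entered.

**Lemma 8.** *Let $m=\lceil4\log_2(2T)+2\rceil$. If $\Psi(I)-\Psi(J)\le1/12$, then $\mathbb P_z(\nu\ge\ell m)\le2^{-\ell}$ for every $z\in I\setminus J$ and every integer $\ell\ge1$.*

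### 5.4 Proof of Theorem 3

Set
$$\ell=\lceil\log_2(T(9T)^4/\delta)\rceil,\qquad r=\ell m,\qquad B=r(2D+1)+1.$$

**Step 1: a good event.** Consider triples $(t,I,J)$ such that $t<T$, the nonempty open intervals $J\subseteq I$ have endpoints in $S_t\cup\{\pm\infty\}$, $X_t\in I\setminus J$, and $\Psi(I)-\Psi(J)\le1/12$. For each $t$ there are at most $(9T)^4$ such pairs $(I,J)$, and they are $\mathcal F_t$-measurable.

Apply Lemma 8 conditionally on $\mathcal F_t$ and take a union bound. With probability at least $1-\delta$, the chain restarted at $t$ makes fewer than $r$ crossings for every such triple. Call this event $\mathcal E_2$. We work on $\mathcal E_1\cap\mathcal E_2$, which does not depend on $h$.

**Step 2: a block with a small drop in potential.** Suppose that some threshold causes at least $2B\lceil12\Psi(\mathbb R)\rceil$ mistakes. Divide the mistakes into consecutive blocks of size $2B$. The gaps are nested, so for some block the gap $I$ just before it and the gap $I'$ just after it satisfy
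$$\Psi(I)-\Psi(I')\le1/12.$$
List the states at the mistakes of this block in time order as $a_1,b_1,\dots,a_B,b_B$. They all lie in $I$, and
$$a_1<\dots<a_B\le\inf I'<\sup I'\le b_B<\dots<b_1.$$
Write $t(a_i)$ and $t(b_i)$ for their times.

**Step 3: endpoints known in advance.** Call an index $i\le B-r$ *left-bad* if $S_{t(a_i)}$ does not meet $[a_{i+r},a_B]$. In that case, $[a_{i+r},a_B]$ lies in one cell that is unvisited at time $t(a_i)$. This cell contains $a_B$, and it is first visited in the window $(t(a_i),t(a_{i+r})]$.

On $\mathcal E_1$, at most $D$ cells containing $a_B$ are visited before time $T$. Any given time lies in at most $r$ of these windows. Hence at most $rD$ indices are left-bad.

Likewise, at most $rD$ indices are *right-bad*, meaning that $S_{t(b_i)}$ does not meet $[b_B,b_{i+r}]$. Since $B-r>2rD$, some index $i$ is neither. With $t=t(b_i)$, there are then $y,y'\in S_t$ such that
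$$a_{i+r}\le y\le a_B<b_B\le y'\le b_{i+r}.$$

**Step 4: contradiction.** Let $J=(y,y')$. Then $I'\subseteq J\subseteq I$, so $\Psi(I)-\Psi(J)\le1/12$. The endpoints of $I$ are earlier states or infinite, and $X_t=b_i\in I\setminus J$. Thus $(t,I,J)$ is one of the triples in Step 1.

The interval $J$ lies inside the gap just after time $t(a_{i+r})$, so it has not been entered by then. Between $t$ and that time, the chain visits $b_i,a_{i+1},b_{i+1},\dots,a_{i+r}$. These points lie in $I$ on alternating sides of $J$. This gives at least $2r-1\ge r$ crossings, contradicting $\mathcal E_2$.

The number of mistakes is therefore less than $2B\lceil12\Psi(\mathbb R)\rceil\le C\log^3T\log^2(T/\delta)$. ∎

## 6 Conclusion

For thresholds and monotone functions, one trajectory of a monotone Markov chain supports the same in-sample and online rates as an independent sample, up to logarithmic factors. No mixing, recurrence or density condition is needed.

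Two logarithmic gaps remain. We do not know whether the factor $\log^{2/3}T$ in Theorem 2(c) can be removed, or whether Algorithm 1 makes only $O(\log T)$ mistakes. Proposition 5 shows that an extension to linear indices of multivariate chains needs further assumptions.

## 7 Appendix

### 7.1 Proof of Lemma 6

Write $I=(\alpha,\beta)$. Call an open interval $J\subseteq I$ *light* if $W(J)\le0.9\,W(I)$, and *heavy* otherwise. We divide $(x,\beta)$ into three light intervals and one that is rarely visited. The construction on $(\alpha,x)$ is the mirror image.

Define
$$\begin{aligned}
u_1&=\sup\{y\in[x,\beta]:(x,y)\text{ is light}\},\\
u_2&=\sup\{y\in[x,\beta]:(x,y)\text{ does not contain two disjoint heavy intervals}\},\\
u_3&=\inf\{y\in[u_2,\beta]:(y,\beta)\text{ is light}\}.
\end{aligned}$$
Then $x\le u_1\le u_2\le u_3\le\beta$. By continuity along increasing unions, $W$ is lower semicontinuous in the endpoints, and every heavy interval contains a heavy interval with rational endpoints. The $u_i$ are therefore measurable.

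The same continuity shows that $(x,u_1)$ and $(u_3,\beta)$ are light. If $(u_1,u_2)$ were heavy, some $(y,y')$ with $u_1<y<y'<u_2$ would be heavy. The interval $(x,y)$ is also heavy, because $y>u_1$. Then $(x,y')$ would contain two disjoint heavy intervals, contradicting $y'<u_2$. So $(u_1,u_2)$ is light.

It remains to treat $(u_2,u_3)$, which we may assume is nonempty. Fix $u_2<y'\le y''<u_3$. There are disjoint heavy intervals $J_1,J_2\subseteq(x,y')$, with $J_1$ to the left of $J_2$. The interval $J_3=(y'',\beta)$ is heavy as well. Put
$$H=(\inf J_2,\beta),\qquad G(y)=\sum_{t=0}^\infty\lambda^t\,\mathbb P(\Phi_{0,t}(y)\in H).$$

Let $y\in[y',y'']$. By (P3), every $\phi\in\mathcal A_{J_2}\cap\mathcal A_{J_3}$ has $\phi(y)\in H$. Both sets of maps lie in $\mathcal A_I$, so
$$G(y)\ge W(J_2)+W(J_3)-W(I)\ge0.8\,W(I).$$

Next, suppose that $\phi(x)\in H$. Then $\phi\in\mathcal A_I$ by (P2). Also $\phi\notin\mathcal A_{J_1}$ by (P3), since $x\le\inf J_1$ and $\phi(x)>\sup J_1$. Hence
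$$G(x)\le W(I)-W(J_1)\le0.1\,W(I).$$

The strong Markov property at $\tau=\tau_{[y',y'']}$ gives $G(x)\ge0.8\,W(I)\,\mathbb E_x\lambda^\tau$. Thus $\mathbb E_x\lambda^\tau\le1/8$. Letting $y'\downarrow u_2$ and $y''\uparrow u_3$ proves the claim by monotone convergence. ∎

### 7.2 Proof of Lemma 7

Write $J=(a,b)$, $\rho=\rho_1$ and $\tau=\tau_J$. By symmetry, assume $z\le a$. Realize the chain as $X_t=\Phi_{0,t}(z)$, and set $\mathcal C_\infty(J)=\emptyset$.

By (P1), $\mathcal C_0(J)\subseteq\mathcal C_0(I)$. On $\{\rho<\tau\}$, both $X_0$ and $X_\rho$ lie in $I$. So $\rho\in\mathcal C_0(I)$ by (P2), and therefore $\mathcal C_\rho(J)\subseteq\mathcal C_0(I)$. We claim that on this event
$$\mathcal C_0(J)\cap\mathcal C_\rho(J)\subseteq\mathcal C_\tau(J). \tag{3}$$

Every $t$ with $X_t\in J$ belongs to $\mathcal C_\tau(J)$ by (P2), and $\mathcal C_\tau(J)$ is closed under following links forward. If $X_s\le a$ and $s<t$ are linked, then (P3) gives $X_t<b$, so either $X_t\le a$ or $X_t\in J$. By induction along links, every $t\in\mathcal C_0(J)\setminus\mathcal C_\tau(J)$ has $X_t\le a$. In the same way, starting from $X_\rho\ge b$, every $t\in\mathcal C_\rho(J)\setminus\mathcal C_\tau(J)$ has $X_t\ge b$. This proves (3).

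It follows that
$$\sum_{t\in\mathcal C_0(I)}\mu^t\ge\sum_{t\in\mathcal C_0(J)}\mu^t+\mathbf 1\{\rho<\tau\}\Big(\sum_{t\in\mathcal C_\rho(J)}\mu^t-\sum_{t\in\mathcal C_\tau(J)}\mu^t\Big).$$
Both $\rho$ and $\tau$ are stopping times for $(U_t)$, and the event $\{\rho<\tau\}$ is determined at each of them. The maps after a stopping time are a fresh i.i.d. sequence. Conditionally on the past at $\rho$ and at $\tau$ respectively, the last two sums have means $\mu^\rho V_\mu(J)$ and $\mu^\tau V_\mu(J)$. Taking expectations finishes the proof. ∎

### 7.3 Proof of Lemma 8

Write $\tau=\tau_J$ and $E=\{\rho_1\le T,\ \tau\ge2\rho_1\}$. On $E$, take $j=\lceil\log_2\rho_1\rceil$ and $w=\rho_1/2^j\in(1/2,1]$. Then
$$\mu_j^{\rho_1}-\mu_j^\tau\ge e^{-w}-e^{-2w}\ge1/5.$$
Now sum Lemma 7 over $j$, and use $\sum_j(c_j-1)\le\prod_jc_j-1$ for $c_j\ge1$. For every $z\in I\setminus J$,
$$\mathbb P_z(E)\le5\sum_j\Big(\frac{V_{\mu_j}(I)}{V_{\mu_j}(J)}-1\Big)\le5(e^{1/12}-1)<\frac12. \tag{4}$$

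For $i\ge0$, let
$$E_i=\{\rho_i<\min(\tau,T),\ \ \rho_{i+1}-\rho_i\le T,\ \ \tau-\rho_i\ge2(\rho_{i+1}-\rho_i)\}.$$
By (4) and the strong Markov property,
$$\sum_{i\ge0}\mathbb P_z(E_i)\le\frac12\sum_{i\ge0}\mathbb P_z(\rho_i<\min(\tau,T))=\frac12(\mathbb E_z\nu+1).$$

If $i<\nu$ and $E_i$ fails, then $\tau-\rho_i<2T$ and $\tau-\rho_{i+1}<(\tau-\rho_i)/2$. The sequence $\tau-\rho_i$ is nonincreasing, and it is at least $1$ for $i\le\nu$. So there are at most $\log_2(2T)$ such failures, and
$$\mathbb E_z\nu\le\log_2(2T)+\tfrac12(\mathbb E_z\nu+1).$$
Since $\nu\le T$, we can rearrange to get $\mathbb E_z\nu\le m/2$. Thus $\mathbb P_z(\nu\ge m)\le1/2$, uniformly in $z$.

Finally, restart the chain at $\rho_m,\rho_{2m},\dots$. Giving each restart a fresh horizon $T$ can only increase its count, so $\mathbb P_z(\nu\ge\ell m)\le2^{-\ell}$. ∎

### 7.4 Proof of Theorem 2

**(a)** Fix labels $i\le j$ and an integer $1\le k\le T$. The variables $w_t=\mathbf 1\{i\le Z_t\le j\}$ are $\mathcal F_t$-measurable. Iterating Assumption 2 gives
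$$\mathbb E\exp\Big(\gamma\sum_t\varepsilon_tw_t-\frac{\gamma^2\sigma^2}2\sum_tw_t\Big)\le1.$$
With $\gamma=\pm\sqrt{2L/k}/\sigma$, Markov's inequality yields
$$\mathbb P\Big(\sum_tw_t=k,\ \Big|\sum_t\varepsilon_tw_t\Big|>\sigma\sqrt{2Lk}\Big)\le2e^{-L}.$$
A union bound over $(i,j,k)$ costs at most $2T\,16^{2D}e^{-L}=\delta$. On the event of Theorem 1, every nonempty set $\{t<T:X_t\in I\}$ has the form $\{t<T:i\le Z_t\le j\}$. This proves (a). The other two parts follow deterministically.

**(b)** By (2), part (a) and monotonicity of $f$,
$$\hat f(x)\le\max_{a'\le x}\bar Y[a',b]\le f(b)+\sigma\sqrt{2L/n([x,b])}.$$
The lower bound follows in the same way from $\hat f(x)\ge\min_{b'\ge x}\bar Y[a,b']$.

**(c)** Let $d_t=\hat f(X_t)-f(X_t)$ and $S=\sum_td_t^2$, and assume $S>0$. The fitted vector is a projection onto a convex set containing $(f(X_t))_t$. Hence
$$S\le\sum_t\varepsilon_td_t=\int_{\mathbb R}\sum_t\varepsilon_t\big(\mathbf 1\{\hat f(X_t)>v\}-\mathbf 1\{f(X_t)>v\}\big)\,dv.$$
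For each $v$, the difference of indicators is, up to sign, the indicator of an interval. Let $k(v)$ be the number of observations in that interval. By (a),
$$S\le\sigma\sqrt{2L}\int\sqrt{k(v)}\,dv,\qquad\text{where}\quad\int k(v)\,dv=\sum_t|d_t|\le\sqrt{TS}.$$

By Cauchy–Schwarz, the levels between $\min_tf(X_t)$ and $\max_tf(X_t)$ contribute at most $\sqrt\Delta\,(TS)^{1/4}$ to $\int\sqrt k$.

At distance $w$ outside this range, $k(v)\le\bar k(w):=\#\{t:|d_t|\ge w\}$. We have $\bar k\le T$, $\bar k(w)=0$ for $w>\sqrt S$, and $\int_0^\infty w\bar k(w)\,dw=S/2$. Splitting at $w=\sqrt{S/T}$, each of the two sides contributes at most
$$\sqrt S+\Big(\frac S2\int_{\sqrt{S/T}}^{\sqrt S}\frac{dw}w\Big)^{1/2}=\sqrt S\Big(1+\frac{\sqrt{\log T}}2\Big).$$
Therefore
$$S\le\sigma\sqrt{2L}\,\Big[\sqrt\Delta\,(TS)^{1/4}+\sqrt S\,(2+\sqrt{\log T})\Big].$$
One of the two terms on the right is at least $S/2$. So either $S\le4(\sigma^2\Delta L)^{2/3}T^{1/3}$ or $S\le8\sigma^2L(2+\sqrt{\log T})^2$. ∎

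### 7.5 Proof of Theorem 4

Fix a threshold $h$, and let $\xi$ mark the mistakes of Algorithm 1 on $h$. Then $e_t^\xi=h(X_t)$ for all $t<T$, and
$$\pi(\xi)\ge T^{-M}(1-1/T)^T\ge e^{-K},\qquad K=M\log T+\log4.$$

Put $q_{t,j}=p_{t,j}(1-p_{t,j})$. If $\beta$ is Bernoulli$(p)$ and $|c|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\log\mathbb E\,e^{-\eta c\beta}\le-\eta cp+\eta^2p(1-p).$$
Apply this with $c=v_j-Y_t$ to the change in total weight at level $j$ in round $t$. Sum over $t$, and bound the final total weight from below by the weight of $\xi$. For every threshold $h$, we obtain
$$\sum_t(v_j-Y_t)\big(p_{t,j}-h(X_t)\big)\le\frac K\eta+\eta\sum_tq_{t,j}. \tag{5}$$

Given $g$, define the thresholds $h_j=\mathbf 1\{g>v_j\}$ and set $\bar g=T^{-1}\sum_jh_j$. Then $|\bar g-g|\le1/(2T)$, so replacing $g$ by $\bar g$ changes the total loss by at most $1$. Since $h_j$ is nonincreasing in $j$, we also have $\bar g^2=\frac2T\sum_jv_jh_j$.

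Let $Q_t=T^{-1}\sum_jq_{t,j}$. Expanding the square gives
$$\frac2T\sum_jv_jp_{t,j}-\hat Y_t^2=\frac1{T^2}\Big(\sum_jq_{t,j}+2\sum_{i<j}p_{t,j}(1-p_{t,i})\Big)\ge Q_t^2,$$
because $q_{t,j}\ge q_{t,j}^2$ and $p_{t,j}(1-p_{t,i})\ge q_{t,i}q_{t,j}$. Consequently,
$$(\hat Y_t-Y_t)^2-(\bar g(X_t)-Y_t)^2\le\frac2T\sum_j(v_j-Y_t)\big(p_{t,j}-h_j(X_t)\big)-Q_t^2.$$
Summing over $t$ and using (5), the regret against $g$ is at most
$$1+\frac{2K}\eta+\sum_t(2\eta Q_t-Q_t^2)\le1+\frac{2K}\eta+\eta^2T=1+(2K+1)T^{1/3}.$$
Since $K\le C\log^6(T/\delta)$, the theorem follows. ∎

### 7.6 Proof of Proposition 5

For $s>t$, the difference $X_s-X_t$ has sign $-Y_t$, because $\sum_{t<u<s}2^{-u}<2^{-t}$. Thus the states are distinct, and every state with response $+1$ lies above every state with response $-1$.

It follows that the labels agree with a threshold and that $\hat f(X_t)=Y_t$ for all $t<T$, which gives squared error $1$. Each $Y_t$ is a fair sign independent of $X_t$ and the past. So Assumption 2 holds with $\sigma=1$, and any prediction of the label is wrong with probability $1/2$.

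For (1), each update is a translation. For (2), $X_t$ is an odd multiple of $2^{1-t}$ when $t\ge1$, so the time can be read from the state. For (3), let $(l_t,r_t)=(X_t-2^{1-t},X_t+2^{1-t})$. This pair moves from $(l,r)$ to $(l,\frac{l+r}2)$ or $(\frac{l+r}2,r)$ with equal probability. Both maps are coordinatewise nondecreasing, and $X_t=(l_t+r_t)/2$. ∎
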